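# Tracking a Known Quasar-Convex Loss: Tight Dynamic Regret under Weak and Standard Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pun and Shames showed that online gradient descent has dynamic regret linear in the path variation on weakly smooth quasar-convex losses. We determine how far this bound can be improved in a very favorable setting. A single $\rho$-quasar-convex loss, known to the learner, is translated at speed at most $v$ within a ball of diameter $R$. The initial minimizer is known, decisions are unconstrained, and feedback is exact.

For $v\le\rho^2R/4$ and $T\ge R/v$, the dimension-free minimax regret of randomized algorithms is $\Theta(\Gamma RvT/\rho^2)$ under $\Gamma$-weak smoothness. Their bound is therefore optimal even here. Under $L$-smoothness, it drops to $\Theta(LR^{1/2}v^{3/2}T/\rho)$. We also find both rates for strongly quasar-convex losses, for sufficiently large condition numbers and horizons. In all four cases, knowing the loss is worth at most a constant factor, whereas for a known strictly convex loss one gradient reveals the minimizer. The hard losses are explicit and have exponentially large dimension, independent of $T$.

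## 1 Introduction

In many streaming problems, the unknown parameter moves while the mechanism that produces the data stays the same. In least-squares regression with a fixed input distribution, for instance, every loss is a translate of one quadratic. Performance is usually measured by dynamic regret, the cumulative loss in excess of that of the moving minimizer. Standard regret bounds also allow the shape of the loss to change arbitrarily in every round. One might therefore expect much better guarantees when the shape is fixed, and better ones still when it is known.

For smooth convex losses whose gradients vanish at the minimizers, [2] obtains regret $O(V_T)$, where $V_T$ is the path variation of the minimizers. The gradient-variation bounds of [3] also contain a term linear in $V_T$. Under strong convexity, the squared path variation $U_T$ can be used instead [4, 5]. The work [6] analyzes momentum on translating quadratics. It also proves a tracking lower bound for changing strongly convex losses, and matches it with a method that queries past losses. More recently, [7] studies accelerated tracking of convex objectives without strong convexity, and [8] identifies drifting stochastic problems on which momentum hurts.

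Quasar-convexity is a relaxation of convexity that arises in system identification [9] and generalized linear models (GLMs) [12]. For a stationary smooth loss, [10] gives an accelerated method and a nearly matching deterministic lower bound. Its line search is removed in [12] using the continuized technique of [11]. Stationary stochastic lower bounds appear in [13].

The closest work is that of Pun and Shames [1], extended to delayed feedback in [14]. They consider $\Gamma$-weakly smooth, $\rho$-quasar-convex losses with minimizers in a convex set of diameter $R$. With exact gradients, initial error $D$ and step size $\rho/\Gamma$, their Theorem 1(i) shows that projected online gradient descent (OGD) satisfies

$$
\mathrm{Regret}(T)\le \frac{\Gamma}{\rho^2}\,(D^2+3RV_T). \tag{1}
$$

We make three contributions.

1. We construct one weakly smooth loss whose translates force every randomized algorithm to incur regret of the order (1), including the factor $\rho^{-2}$. The algorithm may be designed for that very loss.
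2. For translates of a smooth loss, with exact gradients and $D=0$, we improve (1) to $(L/\rho)\sqrt{2RV_TU_T}$. We prove a matching lower bound, again for a known loss.
3. We obtain the corresponding tight rates under strong quasar-convexity, and an improved upper bound for leaky ReLU models with symmetric inputs and accurate gradients.

| Translated loss | Minimax regret per round | Range of the lower bound |
|---|---|---|
| Weakly smooth, quasar-convex | $\Gamma Rv/\rho^2$ | $v\le\rho^2R/4$ |
| Smooth, quasar-convex | $LR^{1/2}v^{3/2}/\rho$ | $v\le\rho^2R/4$ |
| Weakly smooth, strongly quasar-convex | $\Gamma^2v^2/(\mu\rho^4)$ | $\Gamma/\mu\ge2\cdot10^5$ |
| Smooth, strongly quasar-convex | $L^{4/3}v^2/(\mu^{1/3}\rho^{4/3})$ | $L/\mu\ge136/\rho^2$ |

*Table 1: Rates up to absolute constants, for speed $v$, exact feedback, $D=0$, and sufficiently large dimension and horizon. The upper bound in the first row is (1).*

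For example, fix the other parameters and take $v=T^{-1/2}$. The first two rows give regret $\Theta(T^{1/2})$ and $\Theta(T^{1/4})$. A known smooth strictly convex loss allows regret $O(1)$.

Our algorithm is a constant-parameter variant of the method of [11, 12]. The lower bounds borrow smoothed maxima from [15, 16] and flat regions that hide small coordinates from [17]. Those arguments conceal the function from the algorithm, which is not possible here. We conceal only its position, using a variant of the James tree norm [18] together with a non-convex staircase.

**Paper Organization.** Section 2 defines the model. Sections 3 and 4 treat quasar-convex and strongly quasar-convex losses. Section 5 gives applications, and Section 6 concludes. The appendices contain the hard instances and the proof for Section 5.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $z_I$ for the vector $z$ with coordinates outside $I$ set to zero. The symbol $c_0$ denotes a positive absolute constant.

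## 2 Problem Statement and Preliminaries

A *profile* is a continuously differentiable function $f:\mathbb R^n\to[0,\infty)$ with $f(0)=0$. Unless stated otherwise, the losses are

$$
f_t(w)=f(w-w_t^\star),\qquad t=1,\dots,T,
$$

where the path $(w_t^\star)$ is fixed before play begins.

In round $t$, the learner chooses $w_t\in\mathbb R^n$, pays $f_t(w_t)$ and observes $\tilde g_t=g_t+e_t$, where $g_t=\nabla f_t(w_t)$. The error $e_t$ has mean zero given the past and $w_t$, and $\mathbb E\|e_t\|^2\le\delta_t^2$. *Exact feedback* means that the learner observes both $f_t(w_t)$ and $g_t$.

With $v_t=\|w_{t+1}^\star-w_t^\star\|$, define

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E f_t(w_t),\qquad D=\|w_1-w_1^\star\|,
$$

$$
V_T=\sum_{t<T}v_t,\qquad U_T=\sum_{t<T}v_t^2,\qquad E_T^2=\sum_{t\le T}\delta_t^2 .
$$

A path has *speed* $v$ if $v_t\le v$ for every $t$.

**Definition 1 (Quasar-Convexity [9, 10]).** Let $\rho\in(0,1]$. A profile is $(\rho,\mu)$-strongly quasar-convex if

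$$
\langle\nabla f(z),z\rangle\ge\rho f(z)+\frac{\rho\mu}{2}\|z\|^2\quad\text{for all }z. \tag{2}
$$

It is $\rho$-quasar-convex if (2) holds with $\mu=0$.

**Definition 2 (Weak Smoothness [9] and Smoothness).** A profile is $\Gamma$-weakly smooth if $\|\nabla f\|^2\le\Gamma f$. It is $L$-smooth if $\nabla f$ is $L$-Lipschitz.

An $L$-smooth profile satisfies

$$
f(z+d)\le f(z)+\langle\nabla f(z),d\rangle+\frac L2\|d\|^2. \tag{3}
$$

Taking $d=-\nabla f(z)/L$ shows that it is $2L$-weakly smooth.

**Remark 1 (Known Strictly Convex Profiles).** If $f$ is strictly convex, then $\nabla f$ is injective. A learner who knows $f$ can recover $w_t^\star$ from $g_t$ and play it in the next round. For an $L$-smooth profile, this gives regret at most $\frac L2(D^2+U_T)$, whatever the diameter or condition number. Theorem 3 shows that this fails for strongly quasar-convex profiles, even when $\rho=1$.

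## 3 Quasar-Convex Losses

We begin with the lower bounds. The profile is chosen before the algorithm, so the algorithm may depend on it in any way.

**Theorem 1 (Lower Bounds for Known Quasar-Convex Profiles).** *Let $\rho\in(0,1]$, $\Gamma,L,R>0$ and $0<v\le\rho^2R/4$. In each case below, there is a $\rho$-quasar-convex profile in dimension $\exp(O((R/v)\log(R/v)))$ with the following property. For every $T\ge R/v$ and every randomized algorithm with exact feedback, some path of speed $v$, with $w_1^\star=0$ and $\|w_t^\star\|\le R/2$, forces the stated regret.*

*(i) The profile is $\Gamma$-weakly smooth, and*

$$
\mathrm{Regret}(T)\ge c_0\,\frac{\Gamma Rv}{\rho^2}\,T.
$$

*(ii) The profile is $L$-smooth, and*

$$
\mathrm{Regret}(T)\ge c_0\,\frac{LR^{1/2}v^{3/2}}{\rho}\,T.
$$

**Remark 2 (Range of Speeds).** Weak smoothness makes $\sqrt f$ Lipschitz with constant $\sqrt\Gamma/2$. Staying at the origin therefore costs $O(\Gamma R^2T)$. Up to a constant, the condition $v\le\rho^2R/4$ is the range in which (1) improves on staying still.

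Both parts, and the lower bounds in Section 4, follow from one construction.

**Proposition 1 (Hard Profiles).** *Let $N\ge\rho^{-2}$ be an integer and let $v,L,\Gamma>0$. Put*

$$
\mu_1=\frac{L}{48\rho N^{3/2}},\qquad \mu_2=\frac{\Gamma}{10^5\rho^2N}.
$$

*In dimension $\exp(O(N\log 2N))$, there are an $L$-smooth profile $f^{(1)}$ and a $\Gamma$-weakly smooth profile $f^{(2)}$ such that, for $i=1,2$:*

*(a) $f^{(i)}$ is $(\rho,\mu_i)$-strongly quasar-convex;*

*(b) for every $T\ge2N$ and every randomized algorithm with exact feedback, some path of speed $v$, with $w_1^\star=0$ and $\|w_t^\star\|\le Nv$, gives*

$$
\mathrm{Regret}(T)\ge \frac{\mu_iN^2v^2T}{1600}.
$$

The proof is in Appendix A. The coordinates are the nodes of a tree, and the minimizer drifts along all coordinates of a random branch at once. In each round it also makes a small extra displacement at the next node of the branch. This displacement screens the deeper nodes from the gradient. The learner thus discovers only one node per round, while its error grows on the others.

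*Proof of Theorem 1.* Take $N=\lfloor R/(2v)\rfloor$. Then $N\ge R/(4v)\ge\rho^{-2}$, $Nv\le R/2$ and $T\ge2N$. Apply Proposition 1 with $f^{(2)}$ for (i) and $f^{(1)}$ for (ii). ∎

Part (i) matches (1). To match part (ii), let $\mathcal W$ be a closed convex set containing $w_1$ and all the minimizers. Fix $k>0$ and set $y_1=z_1=w_1$. In round $t$, draw $\theta_t$ independently with density $k\theta^{k-1}$ on $[0,1]$, and compute

$$
\begin{aligned}
w_t&=z_t+\theta_t(y_t-z_t),\\
y_{t+1}&=w_t-\tilde g_t/L,\\
z_{t+1}&=\arg\min_{z\in\mathcal W}\Big\{\langle\tilde g_t,z\rangle+\frac{\rho\mu}2\|z-w_t\|^2+\frac L{2k}\|z-z_t\|^2\Big\}.
\end{aligned} \tag{4}
$$

We take $\mu=0$ for quasar-convex losses. Throughout, write

$$
A=D^2+U_T+2E_T^2/L^2 .
$$

**Theorem 2 (Regret Bound for Smooth Quasar-Convex Profiles).** *Suppose that $f$ is $L$-smooth and $\rho$-quasar-convex, and that $\mathcal W$ has diameter at most $R$. Then (4) satisfies*

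$$
\mathrm{Regret}(T)\le\frac L{2\rho}\Big(kA+\frac{D^2+2RV_T}{k}\Big).
$$

*For $A>0$, the best choice of $k$ gives $(L/\rho)\sqrt{A(D^2+2RV_T)}$. With exact gradients, $D=0$ and speed $v$, the choice $k=\sqrt{2R/v}$ gives $\sqrt2\,LR^{1/2}v^{3/2}T/\rho$.*

The method uses neither function values nor the profile, although tuning $k$ requires bounds on the drift and noise. The set $\mathcal W$ only locates the minimizers, and the decisions $w_t$ may leave it.

**Remark 3 (Comparison with OGD).** OGD with step size at most $2/L$ does not attain this rate. Let $J=R/v\ge2$ be an integer and take $f(z)=Lvz^2/(16R)$ on $\mathbb R$. Let the minimizer sweep back and forth across $[0,R]$ in steps of length $v$. Started in this interval, OGD stays there and moves at most $v/4$ per round. Its signed errors during a sweep are monotone and at least $3v/4$ apart. Their mean square is at least $(3v/4)^2(J^2-1)/12$, so the average loss is $\Omega(LRv)$.

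The proof of Theorem 2 rests on an estimate that does not require the losses to be translates.

**Lemma 1 (One-Step Estimate).** *Suppose that each $f_t(w_t^\star+\cdot)$ is a profile satisfying (2) and (3). Put $b_t=f_t(w_t)-\|g_t\|^2/(2L)$. Then $0\le b_t\le f_t(w_t)$, and*

$$
\begin{aligned}
\rho\,\mathbb E f_t(w_t)\le{}&k\,\mathbb E[f_t(y_t)-b_t]+\frac{k\delta_t^2}{2L}+\frac L{2k}\mathbb E\|z_t-w_t^\star\|^2\\
&-\Big(\frac L{2k}+\frac{\rho\mu}2\Big)\mathbb E\|z_{t+1}-w_t^\star\|^2 .
\end{aligned} \tag{5}
$$

*Proof.* Inequality (3) gives $b_t\ge0$. Condition on the past and let $\varphi(\theta)=f_t(z_t+\theta(y_t-z_t))$. Integration by parts gives

$$
\mathbb E_{\theta_t}\langle g_t,w_t-z_t\rangle=k\int_0^1\theta^k\varphi'(\theta)\,d\theta=k\big(f_t(y_t)-\mathbb E_{\theta_t}f_t(w_t)\big). \tag{6}
$$

The objective defining $z_{t+1}$ is $(L/k+\rho\mu)$-strongly convex. Compare its values at $z_{t+1}$ and $w_t^\star$, and use

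$$
\langle\tilde g_t,z_t-z_{t+1}\rangle-\frac L{2k}\|z_t-z_{t+1}\|^2\le\frac k{2L}\|\tilde g_t\|^2 .
$$

This yields

$$
\begin{aligned}
\langle\tilde g_t,z_t-w_t^\star\rangle-\frac{\rho\mu}2\|w_t-w_t^\star\|^2\le{}&\frac k{2L}\|\tilde g_t\|^2+\frac L{2k}\|z_t-w_t^\star\|^2\\
&-\Big(\frac L{2k}+\frac{\rho\mu}2\Big)\|z_{t+1}-w_t^\star\|^2 .
\end{aligned}
$$

Take expectations, add (6), and apply (2) together with $\mathbb E\|\tilde g_t\|^2\le\mathbb E\|g_t\|^2+\delta_t^2$. ∎

*Proof of Theorem 2.* Let $\Delta_t=w_{t+1}^\star-w_t^\star$. Since the losses are translates,

$$
f_{t+1}(y_{t+1})=f_t(w_t-\tilde g_t/L-\Delta_t)\le b_t+\frac L2\|\Delta_t+e_t/L\|^2 .
$$

The inequality follows by completing the square in (3). Because $f_1(y_1)\le LD^2/2$ and $b_T\ge0$, summation gives

$$
\sum_{t=1}^T\Big(\mathbb E[f_t(y_t)-b_t]+\frac{\delta_t^2}{2L}\Big)\le\frac{LA}2 . \tag{7}
$$

The diameter bound gives $\|z_{t+1}-w_{t+1}^\star\|^2-\|z_{t+1}-w_t^\star\|^2\le2Rv_t$. Hence the distance terms in (5) sum to at most $\frac L{2k}(D^2+2RV_T)$. Summing (5) and using (7) proves the theorem. ∎

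## 4 Strongly Quasar-Convex Losses

For strongly quasar-convex losses, [1, Theorem 2] gives a bound linear in $V_T$ under an additional Lipschitz assumption. The optimal rates for translates are instead proportional to $U_T$. The two smoothness conditions now lead to different powers of the condition number.

**Theorem 3 (Tight Bounds for Strongly Quasar-Convex Profiles).** *Let $\rho\in(0,1]$ and $\mu>0$, and consider $(\rho,\mu)$-strongly quasar-convex profiles.*

*(i) For every such profile that is $\Gamma$-weakly smooth, OGD with step size $\rho/\Gamma$ satisfies*

$$
\mathrm{Regret}(T)\le\frac{\Gamma D^2}{\rho^2}+\frac{\Gamma^2}{\mu\rho^4}U_T+\frac{E_T^2}{\Gamma}.
$$

*Conversely, if $\Gamma\ge2\cdot10^5\mu$, then for each $v>0$ one such profile forces regret at least $c_0\Gamma^2v^2T/(\mu\rho^4)$ for all $T\ge\Gamma/(\rho^2\mu)$.*

*(ii) For every such profile that is $L$-smooth with $L\ge\rho\mu$, method (4) with $\mathcal W=\mathbb R^n$ and $k=(L/(\rho\mu))^{1/3}$ satisfies*

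$$
\mathrm{Regret}(T)\le\frac{3L^{4/3}}{2\mu^{1/3}\rho^{4/3}}\,A .
$$

*Conversely, if $L\ge136\mu/\rho^2$, then for each $v>0$ one such profile forces regret at least $c_0L^{4/3}v^2T/(\mu^{1/3}\rho^{4/3})$ for all $T\ge(L/(\rho\mu))^{2/3}$.*

*Each lower bound holds for every randomized algorithm that knows the profile and has exact feedback, on some path of speed $v$ starting at $0$. The dimension is $\exp(O(T_0\log T_0))$, where $T_0$ is the stated threshold on $T$.*

The upper bound in (i) uses the standard contraction argument for squared path variation; compare [4, 5]. We include it to show that the lower bound is sharp.

*Proof.* (i) Let $q=\rho^2\mu/\Gamma$. By (2) and weak smoothness, every $z$ satisfies

$$
\Big\|z-\frac\rho\Gamma\nabla f(z)\Big\|^2\le(1-q)\|z\|^2-\frac{\rho^2}\Gamma f(z).
$$

In particular $q\le1$, and

$$
\frac{\rho^2}\Gamma\mathbb Ef_t(w_t)\le(1-q)\mathbb E\|w_t-w_t^\star\|^2-\mathbb E\|w_{t+1}-w_t^\star\|^2+\frac{\rho^2\delta_t^2}{\Gamma^2}.
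$$

Young's inequality gives $(1-q)\|w_{t+1}-w_{t+1}^\star\|^2\le\|w_{t+1}-w_t^\star\|^2+v_t^2/q$. Summation proves the upper bound.

For the lower bound, let $X=\Gamma/(10^5\rho^2\mu)\ge2\rho^{-2}$ and $N=\lfloor X\rfloor$. Then $N\ge X/2\ge\rho^{-2}$, $\mu_2\ge\mu$ and $T\ge2N$. Apply Proposition 1 to $f^{(2)}$.

(ii) Young's inequality gives

$$
\frac L{2k}\|z_{t+1}-w_{t+1}^\star\|^2\le\Big(\frac L{2k}+\frac{\rho\mu}2\Big)\|z_{t+1}-w_t^\star\|^2+\frac L{2k}\Big(1+\frac L{k\rho\mu}\Big)v_t^2 .
$$

The derivation of (7) does not depend on $\mu$ or $\mathcal W$. Summing (5) therefore yields

$$
\rho\,\mathrm{Regret}(T)\le\frac{kLA}2+\frac{L(D^2+U_T)}{2k}+\frac{L^2U_T}{2k^2\rho\mu}\le\frac32kLA,
$$

because $k^3=L/(\rho\mu)\ge1$.

For the lower bound, let $X=(L/(48\rho\mu))^{2/3}\ge2\rho^{-2}$ and $N=\lfloor X\rfloor$. Then $N\ge X/2\ge\rho^{-2}$, $\mu_1\ge\mu$ and $T\ge2N$. Apply Proposition 1 to $f^{(1)}$. ∎

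## 5 Applications

The GLM losses studied in [1] have the form

$$
f_t(w)=\tfrac12\,\mathbb E_{x\sim\mathcal P}\big(\sigma(\langle w,x\rangle)-\sigma(\langle w_t^\star,x\rangle)\big)^2,
$$

with a fixed input distribution $\mathcal P$. Suppose that $\Sigma=\mathbb E[xx^\top]\preceq LI$.

For the identity activation, these losses are translates of $\frac12z^\top\Sigma z$, so Theorem 2 applies with $\rho=1$. Leaky ReLU losses are not translates, but Lemma 1 still applies.

**Corollary 1 (Regret Bound for Leaky ReLU Models).** *Let $\sigma(s)=\max\{\kappa s,s\}$ with $\kappa\in(0,1]$, and compute gradients with $\sigma'(0)=(1+\kappa)/2$. Suppose that $\mathcal P$ is absolutely continuous and symmetric about the origin, with $\Sigma\preceq LI$. Assume that $\mathcal W$ has diameter at most $R$, that $D=0$ and that $U_T>0$. Then (4), with $\mu=0$ and $k=(\kappa RV_T/U_T)^{1/3}$, satisfies*

$$
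\mathrm{Regret}(T)\le\frac{5L}{\kappa^{4/3}}(RV_T)^{2/3}U_T^{1/3}+\frac{5k}{2\kappa L}E_T^2 .
$$

The proof is in Appendix B. With exact gradients and steps of length $v$, the regret per round is of order $v^{4/3}$, compared with $v$ in (1). No lower bound on the eigenvalues of $\Sigma$ is needed. The noise term grows with $k$, so the gain requires accurate gradients. We do not claim that this corollary is optimal.

## 6 Conclusion

Under weak smoothness, the path-variation bound of [1] is optimal in high dimension even for translates of one known loss. Under smoothness, translates admit a polynomially smaller regret, which a randomized momentum method attains. In the ranges of Table 1, knowing the loss improves none of the rates.

It remains open whether these lower bounds for known losses hold in polynomial dimension. We have also not determined the smooth rates for $v>\rho^2R/4$ or for $L/\mu<136/\rho^2$.

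## References

[1] Y.-M. Pun and I. Shames. Online non-stationary stochastic quasar-convex optimization. arXiv:2407.03601, 2024.

[2] T. Yang, L. Zhang, R. Jin and J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. ICML, 2016.

[3] P. Zhao, Y.-J. Zhang, L. Zhang and Z.-H. Zhou. Dynamic regret of convex and smooth functions. NeurIPS, 2020.

[4] L. Zhang, T. Yang, J. Yi, R. Jin and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. NeurIPS, 2017.

[5] T.-J. Chang and S. Shahrampour. Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems. arXiv:2006.03912, 2020.

[6] L. Madden, S. Becker and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

[7] T. Kamijima, N. Marumo and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

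[8] S. Sahu, C. J. Hogan and M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.

[9] M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.

[10] O. Hinder, A. Sidford and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.

[11] M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. NeurIPS, 2021.

[12] J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. ICLR, 2023.

[13] E. M. Saad, W.-C. Lee and F. Orabona. New lower bounds for stochastic non-convex optimization through divergence decomposition. arXiv:2502.14060, 2025.

[14] F. Lara and C. Vega. Delayed feedback in online non-convex optimization: A non-stationary approach with applications. arXiv:2412.14506, 2024.

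[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[16] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 2015.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[18] R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. Bulletin of the AMS, 1974.

## Appendix A. Proof of Proposition 1

We work in normalized units and rescale at the end. Set

$$
\gamma=N^{-1/2},\qquad \tau=\frac{\rho}{16},\qquad \nu=\frac1{12N^{3/2}},\qquad m=25600N^6 .
$$

Index the coordinates by the words of length $1,\dots,3N$ over an alphabet of size $m$. We call these words *nodes*, and order them by the prefix relation. The dimension is at most $2m^{3N}$.

A *chain* is a set of pairwise comparable nodes. For a node $a$, let $\mathcal T_a$ consist of $a$ and its descendants, and let $u_a$ be its coordinate vector. For a vector $z$, write $I=\{i:z_i\ge1/2\}$.

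### A.1 The tree function

Define

$$
\|p\|_J^2=\max_{\mathcal C}\sum_{C\in\mathcal C}\|p_C\|_1^2,
$$

where $\mathcal C$ ranges over partitions of the nodes into chains. As a maximum of norms, $\|\cdot\|_J$ is a norm. It depends only on the values $|p_i|$ and is nondecreasing in each. Since chains have at most $3N$ nodes,

$$
\|p\|^2\le\|p\|_J^2\le3N\|p\|^2 .
$$

Let

$$
M(z)=\max_p\Big\{\langle p,z\rangle-\tau\|p\|_1-\frac1{2\gamma}\|p\|_J^2-\frac12\|p\|^2\Big\}. \tag{8}
$$

This is the conjugate of a $1$-strongly convex function. Thus $M$ is $1$-smooth, and $\nabla M(z)$ is the unique maximizer in (8). Also $M\ge0$ and $M(0)=0$.

**Lemma 2 (Growth of the Tree Function).** *For every $z$,*

$$
\langle\nabla M(z),z\rangle\ge2M(z),\qquad\|\nabla M(z)\|^2\le2\gamma M(z),\qquad M(z)\ge\nu\|z_I\|^2 .
$$

*Proof.* Let $p=\nabla M(z)$. Optimality under rescaling of $p$ gives

$$
\langle p,z\rangle-\tau\|p\|_1=\gamma^{-1}\|p\|_J^2+\|p\|^2=2M(z).
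$$

This proves the first two inequalities. For the third, insert $\theta z_I$ in (8). Since $\tau\le z_i/8$ on $I$ and $3N/\gamma+1\le4N^{3/2}$,

$$
M(z)\ge\max_{\theta\ge0}\Big(\frac78\theta-2N^{3/2}\theta^2\Big)\|z_I\|^2=\frac{49}{512N^{3/2}}\|z_I\|^2\ge\nu\|z_I\|^2 .
$$

∎

**Lemma 3 (Screening).** *Let $P$ be a path from a node $a$ down to a leaf. Suppose that $z_a>0$ and*

$$
|z_i|\le\tau\quad(i\in\mathcal T_a\setminus P),\qquad |z_i|\le\frac{z_a}{1+\gamma}\quad(i\in P\setminus\{a\}).
$$

*Then $\nabla M(z)$ vanishes on $\mathcal T_a\setminus\{a\}$, whatever the coordinates of $z$ outside $\mathcal T_a$.*

*Proof.* Let $p=\nabla M(z)$. We have $p_iz_i\ge0$, since otherwise changing the sign of $p_i$ would improve (8). We also have $p_i=0$ whenever $|z_i|\le\tau$, since otherwise setting $p_i$ to zero would improve (8). Hence $p$ vanishes on $\mathcal T_a\setminus P$.

Next, hold all coordinates except $p_a\ge0$ fixed. The quantity $\|p\|_J^2-p_a^2$ is nondecreasing in $p_a$, because this is true for each partition. The objective in (8) is therefore $z_ap_a-\frac12(1+\gamma^{-1})p_a^2$ minus a nondecreasing function of $p_a$. It follows that

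$$
p_a\le\frac{\gamma z_a}{1+\gamma}. \tag{9}
$$

For a vector that vanishes on $\mathcal T_a\setminus P$, we may delete those nodes when computing $\|\cdot\|_J$. Every remaining chain that meets $P$ consists of nodes of $P$ and ancestors of $a$. All such chains can be merged into one chain, and merging does not decrease the sum of squares. The norm of such a vector thus depends on its coordinates in $P$ only through the sum of their absolute values.

Suppose now that $p_i\ne0$ for some $i\in P\setminus\{a\}$. Decrease $|p_i|$ by a small $\varepsilon>0$ and increase $p_a$ by $\varepsilon$. Both $\|p\|_1$ and $\|p\|_J$ are unchanged. By (9), the objective increases by

$$
\varepsilon(z_a-|z_i|-p_a+|p_i|)-\varepsilon^2\ge\varepsilon|p_i|-\varepsilon^2>0 .
$$

This contradicts the optimality of $p$. ∎

### A.2 The staircase

Adding a quadratic to $M$ would expose the hidden coordinates through its gradient. We use a substitute whose derivative near each of $1,\dots,N$ is the same as near $0$.

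Let $\omega$ equal $1$ on $[-\tau,\tau]$, vanish outside $[-1/8,1/8]$, and interpolate linearly in between. Define

$$
\chi(0)=0,\qquad\chi'(y)=y-\sum_{\ell=1}^N\ell\,\omega(y-\ell),\qquad Q(z)=\sum_i\chi(z_i).
$$

For $\ell\in\{0,\dots,N\}$ and $|s|\le\tau$, we have

$$
\chi'(\ell+s)=s,\qquad\chi(\ell+s)=\chi(\ell)+s^2/2. \tag{10}
$$

**Lemma 4 (Properties of the Staircase).** *The function $Q$ is $17N$-smooth, and*

$$
\tfrac14\|z\|^2\le Q(z)\le\tfrac12\|z\|^2,\qquad\|\nabla Q(z)\|\le\|z\|,
$$

$$
\langle\nabla Q(z),z\rangle\ge\|z\|^2-(1+2\tau)\|z_I\|^2 .
$$

*Proof.* The bumps have disjoint supports, and $\omega$ is $16$-Lipschitz. So $\chi'$ is $(1+16N)$-Lipschitz.

For $y\le7/8$, we have $\chi(y)=y^2/2$. For $y>7/8$, put $j=\lfloor y+1/8\rfloor\le8y/7$. Since $\int\omega\le3/16$,

$$
0\le\frac{y^2}2-\chi(y)\le\frac3{16}\cdot\frac{j(j+1)}2\le\frac3{16}j^2\le\frac{y^2}4 .
$$

For $1\le\ell\le N$ and $|s|\le1/8$,

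$$
\chi'(\ell+s)=s+\ell(1-\omega(s))\ge s+(|s|-\tau)_+\ge-\tau .
$$

Hence $-\tau\le\chi'(y)\le y$ for all $y\ge1/2$. On this range, $|\chi'(y)|\le y$ and $y\chi'(y)\ge-2\tau y^2$. Summing over the coordinates proves the claims. ∎

### A.3 The two profiles

Put $\lambda=\nu/(2\rho)$ and $\epsilon=\nu/4$. Define

$$
F_1=M+\lambda Q,\qquad H=M+\epsilon Q,\qquad\phi=\sqrt H+\frac{\sqrt{\epsilon Q}}{8\rho},\qquad F_2=\phi^2 .
$$

**Lemma 5 (Regularity).** *Let $\lambda_1=\lambda$ and $\lambda_2=\epsilon/(512\rho^2)$. Each $F_i$ is a $(\rho,\lambda_i)$-strongly quasar-convex profile, with $F_i(z)\ge\lambda_i\|z\|^2/4$. Moreover, $F_1$ is $2$-smooth and $F_2$ is $4\gamma$-weakly smooth.*

*Proof.* The smoothness constant of $F_1$ is at most $1+17/(24\rho\sqrt N)\le2$. Its lower bound follows from Lemma 4. By Lemmas 2 and 4,

$$
\begin{aligned}
\langle\nabla F_1,z\rangle-\rho F_1
&\ge\lambda\|z_{I^c}\|^2+\lambda(2\rho-2\tau)\|z_I\|^2-\frac{\rho\lambda}2\|z\|^2\\
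&\ge\frac{\rho\lambda}2\|z\|^2 .
\end{aligned}
$$

For $F_2$, take $z\ne0$. The same lemmas give

$$
\langle\nabla H,z\rangle\ge2M+\epsilon\|z\|^2-2\epsilon\|z_I\|^2\ge\tfrac32H,
$$

$$
\langle\nabla Q,z\rangle\ge-2\tau\|z\|^2\ge-\tfrac\rho2Q .
$$

Since $\epsilon Q\le H$, we have $\rho\phi\le\frac98\sqrt H$, and therefore

$$
2\langle\nabla\phi,z\rangle\ge\tfrac32\sqrt H-\tfrac1{16}\sqrt{\epsilon Q}\ge\tfrac{23}{16}\sqrt H\ge\tfrac54\rho\phi .
$$

Thus $\langle\nabla F_2,z\rangle\ge\frac54\rho F_2$. In addition, $F_2\ge\epsilon Q/(64\rho^2)\ge2\lambda_2\|z\|^2$. These two inequalities give (2) with $\mu=\lambda_2$.

Finally, $\|\nabla Q\|\le2\sqrt Q$. By Cauchy–Schwarz,

$$
\|\nabla H\|\le\sqrt{2\gamma M}+2\epsilon\sqrt Q\le\sqrt{2\gamma+4\epsilon}\,\sqrt H .
$$

Using $\epsilon=\gamma/(48N)$ and $\rho^2N\ge1$, we obtain

$$
2\|\nabla\phi\|\le\sqrt{2\gamma+4\epsilon}+\frac{\sqrt\epsilon}{4\rho}\le2\sqrt\gamma .
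$$

Hence $\|\nabla F_2\|^2\le4\gamma F_2$. Since $F_2(z)=O(\|z\|^2)$, the function is also continuously differentiable at $0$, with gradient $0$. ∎

### A.4 The random path

Divide time into epochs of $2N$ rounds, numbered $j=0,\dots,2N-1$ within each epoch. For each complete epoch, draw an independent uniform leaf, and let $a_1,\dots,a_{3N}$ be its prefixes. With $\ell_j=\min\{j,2N-j\}$, set

$$
w^\star_{(0)}=0,\qquad w^\star_{(j)}=-\ell_j\sum_{i=1}^{3N}u_{a_i}-2\sqrt N\,u_{a_j}\quad(1\le j<2N).
$$

After the last complete epoch, the minimizer stays at $0$.

Every step, including those between epochs, has length at most $\sqrt{3N}+2\sqrt{2N}\le5\sqrt N$. Every minimizer has norm at most $4N^{3/2}$.

**Lemma 6 (Tracking Error in One Epoch).** *For either profile $F_i$, every randomized algorithm with exact feedback satisfies, in every complete epoch,*

$$
\mathbb E\sum_{j=0}^{2N-1}\|w_{(j)}-w^\star_{(j)}\|^2\ge N^4/4 .
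$$

*Proof.* Condition on the algorithm's random seed and on the earlier epochs. The algorithm is then deterministic, and the current leaf is still uniform. The answer in round $0$ does not depend on this leaf.

*Step 1: a quiet decision reveals nothing below $a_j$.* Call a decision $w$ in round $j\ge1$ *quiet* if $|w_i|\le\tau$ for all $i\in\mathcal T_{a_j}$. Write

$$
z=w-w^\star_{(j)},\qquad\hat z=w+\ell_j\sum_{i\le j}u_{a_i}+2\sqrt N\,u_{a_j}.
$$

Suppose that $w$ is quiet. Then $z_{a_j}\ge\ell_j+2\sqrt N-\tau$, and $|z_{a_i}|\le\ell_j+\tau$ for $i>j$. Since $\gamma\ell_j+3\tau\le2\sqrt N$, Lemma 3 applies to $z$ with $a=a_j$. It also applies to $\hat z$.

Both maximizers in (8) therefore vanish on $\mathcal T_{a_j}\setminus\{a_j\}$, and $z$ and $\hat z$ agree on all other nodes. Together with (10), this gives

$$
\begin{aligned}
M(z)&=M(\hat z),&\nabla M(z)&=\nabla M(\hat z),\\
Q(z)&=Q(\hat z)+(3N-j)\chi(\ell_j),\quad&\nabla Q(z)&=\nabla Q(\hat z).
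\end{aligned} \tag{11}
$$

These four quantities determine the value and gradient of either profile. The right-hand sides depend on the leaf only through $a_j$.

*Step 2: a simulated run.* Run the algorithm with its answers in rounds $j\ge1$ computed from the right-hand sides of (11), whether or not its decisions are quiet. These answers are well defined, since the simulated value of $Q$ is positive. In this run, the decision $\hat w_j$ depends only on $a_{j-1}$, where $a_0$ is the empty word.

Let $B=5N^2$. Call round $j$ *bad* if $\|\hat w_j\|\le B$ and $\hat w_j$ is not quiet. A vector of norm at most $B$ has at most $B^2/\tau^2\le6400N^5$ coordinates exceeding $\tau$ in absolute value. Given $a_{j-1}$, the subtree $\mathcal T_{a_j}$ is uniform among $m$ disjoint subtrees. Hence

$$
\Pr(\text{some round is bad})\le\frac{2N\cdot6400N^5}{m}=\frac12 .
$$

*Step 3: the error when no round is bad.* By (11) and induction, the real and simulated decisions agree up to and including the first round $j\ge1$ with $\|\hat w_j\|>B$. If there is such a round, its squared error alone is at least

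$$
(5N^2-4N^{3/2})^2\ge N^4 .
$$

Otherwise the two runs agree throughout, and every decision in rounds $j\ge1$ is quiet. The $N$ coordinates $a_{2N+1},\dots,a_{3N}$ then contribute at least

$$
N\sum_{j=1}^{2N-1}(\ell_j-\tau)^2\ge N\Big(\frac{15}{16}\Big)^2\,\frac{2N^3+N}3\ge\frac{N^4}2 .
$$

The total squared error is thus at least $N^4/2$ with probability at least $1/2$. ∎

*Proof of Proposition 1.* Let $\eta=v/(5\sqrt N)$. Multiply the path by $\eta$, and define

$$
f^{(1)}(z)=\frac L2\eta^2F_1(z/\eta),\qquad f^{(2)}(z)=\frac\Gamma{4\gamma}\eta^2F_2(z/\eta).
$$

The rescaled path has speed $v$ and stays within distance $Nv$ of $0$. By Lemma 5, $f^{(1)}$ is $L$-smooth and $f^{(2)}$ is $\Gamma$-weakly smooth. Their strong quasar-convexity parameters are

$$
\frac{L\lambda_1}2=\mu_1,\qquad\frac{\Gamma\lambda_2}{4\gamma}=\frac\Gamma{98304\rho^2N}\ge\mu_2 .
$$

This proves (a), and Lemma 5 also gives $f^{(i)}(z)\ge\mu_i\|z\|^2/4$.

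For $T\ge2N$, there are at least $T/(4N)$ complete epochs. By Lemma 6, the regret averaged over the random path is at least

$$
\frac{\mu_i}4\cdot\eta^2\cdot\frac{N^4}4\cdot\frac T{4N}=\frac{\mu_iN^2v^2T}{1600}.
$$

Some fixed path attains at least this average, which proves (b). ∎

## Appendix B. Proof of Corollary 1

Write $\sigma(s)=as+b|s|$, where $a=(1+\kappa)/2$ and $b=(1-\kappa)/2$. By the symmetry of $\mathcal P$,

$$
f_t(w)=\frac{a^2+b^2}2w^\top\Sigma w-\psi_t(w)+\text{const},
$$

where

$$
\psi_t(w)=a^2w^\top\Sigma w_t^\star+b^2\,\mathbb E\big[|\langle w,x\rangle|\,|\langle w_t^\star,x\rangle|\big].
$$

The function $\psi_t$ is convex, and it is differentiable away from $0$. At $0$, the convention $\sigma'(0)=a$ selects its subgradient $a^2\Sigma w_t^\star$. Since $a^2+b^2\le1$, inequality (3) holds for $f_t$ everywhere.

Because $\kappa\le\sigma'\le1$,

$$
\langle\nabla f_t(w),w-w_t^\star\rangle\ge\kappa\,\mathbb E\big(\sigma(\langle w,x\rangle)-\sigma(\langle w_t^\star,x\rangle)\big)^2\ge\kappa f_t(w).
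$$

Identity (6) remains valid, since $f_t$ is locally Lipschitz and a nondegenerate segment meets $0$ at most once. The proof of Lemma 1 therefore applies with $\rho=\kappa$ and $\mu=0$.

Minkowski's inequality gives $\sqrt{f_{t+1}(w)}\le\sqrt{f_t(w)}+\sqrt{L/2}\,v_t$. Inequality (3) gives $\mathbb Ef_t(y_{t+1})\le\mathbb Eb_t+\delta_t^2/(2L)$. Hence, for every $\beta>0$,

$$
\mathbb Ef_{t+1}(y_{t+1})\le(1+\beta)\Big(\mathbb Eb_t+\frac{\delta_t^2}{2L}\Big)+\Big(1+\frac1\beta\Big)\frac{Lv_t^2}2 .
$$

Since $U_T\le RV_T$, we have $k\ge\kappa$. Take $\beta=\kappa/(2k)\le1/2$. Sum (5), using $0\le b_t\le f_t(w_t)$ and $D=0$, and bound the distance terms as in Theorem 2. This gives

$$
\frac\kappa2\,\mathrm{Regret}(T)\le\frac{LRV_T}k+\frac{3k^2LU_T}{2\kappa}+\frac{5kE_T^2}{4L}.
$$

Substituting $k=(\kappa RV_T/U_T)^{1/3}$ completes the proof. ∎
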